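# One Control for All Tolerances: The Cost of Truncation in Time-Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the system $\dot z=Az+Bu$, $|u(t)|\le1$, let $T_\varepsilon^*(x)$ be the minimum time from $x$ to the ball of radius $\varepsilon$. Quan, Wang, Wang and Yan showed that, among null controllable finite-dimensional systems, only isotropic ones admit, from every state, a single control that is optimal for all $\varepsilon$. We determine how much time other systems must give up. If $A$ is a symmetric negative semidefinite $n\times n$ matrix, then every state has one admissible control that enters each ball of radius $\varepsilon\ge0$ by time $Cn^2T_\varepsilon^*(x)$. If only $A+A^\top\le0$, the same holds with radius $C\varepsilon$, and the exact radius can be met with the factor $Cn^4$. If $A\le0$ is self-adjoint on a Hilbert space and $B$ is bounded, as for internally controlled heat equations, then for each integer $r\ge1$ one control enters each ball of radius $\varepsilon+2^{-r}|x|$ by time $Cr^2T_\varepsilon^*(x)$. All constants are absolute. The orders $n^2$ and $r^2$ are optimal in these classes, already for diagonal $A$. For noncontractive free motion, no bound in terms of the dimension holds in general.

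## 1. Introduction

**The problem.** A time-optimal control is designed for one terminal tolerance. We ask how well a single control can serve all tolerances, when only its stopping time may depend on the tolerance.

Let $\mathcal H$ and $\mathcal V$ be real separable Hilbert spaces, with norms written $|\cdot|$. Let $A$ generate a $C_0$-semigroup on $\mathcal H$, and let $B:\mathcal V\to\mathcal H$ be bounded. Write $z(\cdot;x,u)$ for the mild solution of
$$\dot z(t)=Az(t)+Bu(t),\qquad z(0)=x, \tag{1.1}$$
and let $\mathcal U_{ad}$ be the closed unit ball of $L^\infty(0,\infty;\mathcal V)$. Our standing assumption is
$$\|e^{tA}\|\le1,\qquad t\ge0. \tag{H}$$
On Euclidean $\mathbb R^n$ this means $A+A^\top\le0$. For $\varepsilon\ge0$, set
$$\tau_\varepsilon(x,u):=\inf\{t\ge0:|z(t;x,u)|\le\varepsilon\},\qquad T_\varepsilon^*(x):=\inf_{u\in\mathcal U_{ad}}\tau_\varepsilon(x,u),$$
with $\inf\emptyset=\infty$. We look for the factors $R$ such that every $x\ne0$ has a control $u\in\mathcal U_{ad}$ with
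$$\tau_\varepsilon(x,u)\le R\,T_\varepsilon^*(x)\qquad\text{for all }0\le\varepsilon<|x|. \tag{1.2}$$
The inequality is void when $T_\varepsilon^*(x)=\infty$, so our upper bounds need no controllability assumption. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

**Motivation and significance.** The case $R=1$ is the exact truncation property of Quan, Wang, Wang and Yan [9]. For controllable systems in $\mathbb R^n$ with spectrum in the closed left half-plane, they proved that it holds if and only if $BB^\top$ and $A+A^\top$ are multiples of the identity. This excludes, for example, every underactuated system.

The need behind the property remains, since the required accuracy may be unknown when the motion starts. Truncating the point-target optimal control does not meet this need: its loss is unbounded already for $A=0$ and $n=2$ (Section 7). Restarting with finer and finer tolerances has no evident bound either. A control that reaches a coarse ball quickly can excite modes that are small in norm but slow to remove.

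**Main results.** We show that the loss can be bounded independently of the spectrum, the actuators and the initial state.

**Theorem 1.1 (Symmetric systems).** *Let $\mathcal H=\mathbb R^n$ and $A=A^\top\le0$. For every $x\ne0$ there is $u\in\mathcal U_{ad}$ such that*
$$\tau_\varepsilon(x,u)\le Cn^2\,T_\varepsilon^*(x),\qquad 0\le\varepsilon<|x|.$$

In infinite dimensions, the number of binary digits of accuracy takes the place of $n$.

**Theorem 1.2 (Self-adjoint systems).** *Let $A\le0$ be self-adjoint on $\mathcal H$. For every $x\ne0$ and every integer $r\ge1$ there is $u\in\mathcal U_{ad}$ such that*
$$\tau_{\varepsilon+2^{-r}|x|}(x,u)\le Cr^2\,T_\varepsilon^*(x),\qquad 0\le\varepsilon<|x|.$$

The next theorem allows oscillations of arbitrary frequencies.

**Theorem 1.3 (Dissipative systems).** *Let $\mathcal H=\mathbb R^n$, $A+A^\top\le0$ and $x\ne0$.*

*(i) There is $u\in\mathcal U_{ad}$ such that $\tau_{C\varepsilon}(x,u)\le Cn^2\,T_\varepsilon^*(x)$ for all $0\le\varepsilon<|x|$.*

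*(ii) There is $u\in\mathcal U_{ad}$ such that $\tau_\varepsilon(x,u)\le Cn^4\,T_\varepsilon^*(x)$ for all $0\le\varepsilon<|x|$.*

A quadratic loss is unavoidable, even if the tolerance is enlarged by an arbitrary fixed factor.

**Theorem 1.4 (Lower bound).** *There is an absolute $n_0$ with the following property. For all $n\ge n_0$ and $\theta\ge1$, there are a controllable system in $\mathbb R^n$ with diagonal $A\le0$ and a state $x\ne0$ such that every $u\in\mathcal U_{ad}$ satisfies*
$$\tau_{\theta\varepsilon}(x,u)>cn^2\,T_\varepsilon^*(x)\qquad\text{for some }\varepsilon\in\big[(2\theta)^{-n}|x|,\,|x|\big).$$

**Corollary 1.5 (Sharp orders).** *The infimum of the factors $R$ for which (1.2) is achievable for all systems in $\mathbb R^n$ with $A=A^\top\le0$, and all $x\neq0$, lies between $cn^2$ and $Cn^2$. The orders $r^2$ in Theorem 1.2 and $n^2$ in Theorem 1.3(i) cannot be lowered.*

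**Corollary 1.6 (Heat equations).** *Let $\Omega\subset\mathbb R^d$ be open and $\omega\subset\Omega$ measurable. Consider $\partial_tz=\Delta z+1_\omega u$ with Dirichlet conditions and $\mathcal H=\mathcal V=L^2(\Omega)$. For every $x\ne0$ and $0<\eta\le1/2$ there is $u\in\mathcal U_{ad}$ such that*
$$\tau_{(1+\eta)\varepsilon}(x,u)\le C\log^2(1/\eta)\,T_\varepsilon^*(x),\qquad \eta|x|\le\varepsilon<|x|.$$
*The constant does not depend on $d$, $\Omega$, $\omega$ or $x$.*

**Remark 1.7 (Scope).** The controls are open-loop and depend on $x$. The bounds concern first entrance times, so the state may leave a ball unless the control is switched off there. Condition (H) cannot be replaced by the spectral condition of [9] (Section 7). Two questions remain open. For nonsymmetric dissipative systems with the exact radius, we only place the optimal order between $n^2$ and $n^4$. Also, Theorem 1.2 is sharp in the class of self-adjoint systems, but we do not prove sharpness for the heat equation itself.

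**Relation to previous work.** The closest result is the rigidity theorem of [9], which leaves a quantitative theory of approximate truncation for future work. The question posed there concerns the distance between optimal controls near the rigid class. We measure the loss in time instead, and do not assume closeness to that class. The explicit solvability of norm-invariant systems goes back to Athans, Falb and Lacoss [1]. Minimal-distance controls, our building blocks, are related to time-optimal ones in [2, 12]. Fedorov and Ovseevich [5] constructed asymptotically time-optimal feedbacks for oscillators, for the point target and large initial states.

Several ingredients are borrowed. Geometric time scales are the standard way to make an algorithm interruptible [10]. Convolving a command with a filter adapted to the spectrum is the idea of input shaping [11]. The product in Lemma 4.1 is a continuous-time version of a construction of Halász [6]. Kós [8] used that construction to prove $|f(0)|\le Cn^2\|f\|_{L^1(0,1)}$ for sums of $n$ nondecaying exponentials; see also Erdélyi [4]. By duality, this inequality allows *one* control to be postponed at a cost of order $n^2$. Lemma 3.1 is in the spirit of the comparison theorems for Descartes systems [3].

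**Novelty and contributions.**

*The question.* We know of no earlier bound for (1.2) that is uniform over these classes of systems.

*The results.* Theorems 1.1, 1.2 and 1.3(i) are matched by Theorem 1.4 up to absolute constants, with no logarithmic gap.

*The method.* Postponing one correction after another gives only the factor $n^4$. To obtain $n^2$, we run the corrections for about $\log n$ time scales at once, within one control budget. Unfinished corrections must then be kept from spoiling the state at the stopping times. For the lower bound, we chain subsystems so that each forces the next entrance time closer to its deadline, until a deadline is missed.

## 2. A superposition lemma

Fix $x\ne0$. Let $\mathcal R(t):=\{z(t;x,u):u\in\mathcal U_{ad}\}$ and $d(t):=\inf_{y\in\mathcal R(t)}|y|$.

**Proposition 2.1 (Minimal distance).** *Assume (H). For $t>0$, the infimum $d(t)$ is attained at a point $\zeta\in\mathcal R(t)$, and every $y\in\mathcal R(t)$ satisfies*
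$$\langle\zeta,y-\zeta\rangle\ge0,\qquad 2\langle\zeta,y-\zeta\rangle+|y-\zeta|^2=|y|^2-d(t)^2. \tag{2.1}$$
*The function $d$ is nonincreasing, $d(0+)=|x|$, and $d(t)\le\varepsilon$ for $t>T_\varepsilon^*(x)$. In particular, $T_\varepsilon^*(x)>0$ for $\varepsilon<|x|$.*

*Proof.* The set $\mathcal R(t)$ is a continuous affine image of a closed bounded convex subset of $L^2(0,t;\mathcal V)$. It is therefore convex and weakly compact, and (2.1) is the projection theorem. By (H), the norm of the state does not increase once the control is switched off. Finally, $d(t)\ge|e^{tA}x|-t\|B\|$. ∎

Let $t_k=t_0\Lambda^k$ for $k\in\mathbb Z$, where $\Lambda\ge2$. Given controls $u_k\in\mathcal U_{ad}$ vanishing after $t_k$, put
$$z_k:=z(\cdot;x,u_k),\qquad w_k:=u_k-u_{k-1},\qquad y_k:=z_k-z_{k-1}.$$
Extend $w_k$ and $y_k$ by zero to negative times. When $\mathcal H=\mathbb R^n$, we call a compactly supported real measure $\nu$ on $[0,\infty)$, or its density, *reproducing* if
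$$\int e^{-\sigma A}\,d\nu(\sigma)=I.$$

**Lemma 2.2 (Superposition of delayed corrections).** *Assume (H). Let $\nu_k$ be real measures of uniformly bounded variation, with compact support in $[t_k,\infty)$. Then*
$$u:=\sum_{k\in\mathbb Z}\nu_k*w_k \tag{2.2}$$
*converges in $L^1$ on bounded intervals. For $0\le s\le t_{j+1}$,*
$$z(s;x,u)=z_j(s)+\sum_{k\le j}e_k(s),\qquad e_k:=\nu_k*y_k-y_k. \tag{2.3}$$
*If $\nu_k$ is reproducing and supported in $[0,h]$, then $e_k(s)=0$ for $s\ge h+t_k$.*

*Proof.* We have $\|w_k\|_{L^1}\le2t_k$, and the terms with $k>j$ vanish on $[0,t_{j+1}]$. This gives convergence. By time invariance, $z(\cdot;0,\nu_k*w_k)=\nu_k*y_k$. Since $z_j(s)=e^{sA}x+\sum_{k\le j}y_k(s)$, we obtain (2.3). If $s\ge h+t_k$, then $y_k(s-\sigma)=e^{-\sigma A}y_k(s)$ for $0\le\sigma\le h$, which gives the last assertion. ∎

## 3. Interpolation lemmas and proofs of Theorems 1.1 and 1.2

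The first lemma provides discrete filters with decaying coefficients. The second shows that the unfinished corrections cost no more than the optimal distance has gained in the meantime.

For an integer $N\ge3$, let $E_N:=\{2,3\}\cup\{1^2,2^2,\dots,(N-2)^2\}$. This set has $N$ elements.

**Lemma 3.1.** *(i) There are reals $c_l^0$, $l\in E_N$, such that $|c_l^0|\le Cl^{-2}$ and $\sum_lc_l^0P(l)=P(0)$ for all polynomials $P$ of degree less than $N$.*

*(ii) For distinct $\rho_1,\dots,\rho_N\ge0$, there are reals $c_l$ such that $|c_l|\le|c_l^0|$ and $\sum_lc_le^{\rho_il}=1$ for every $i$.*

*Proof.* Take the Lagrange weights $c_l^0=\prod_{l'\in E_N\setminus\{l\}}l'/(l'-l)$. With $M=N-2$,
$$|c^0_{i^2}|=\frac{2\,(M!)^2}{(M-i)!\,(M+i)!}\cdot\frac{6}{|i^2-2|\,|i^2-3|}\le Ci^{-4}.$$
The weights at $l=2,3$ are bounded because $\prod_{j\ge1}j^2/|j^2-l|$ converges. This proves (i).

Let $V$ denote the Vandermonde determinant. The Harish-Chandra–Itzykson–Zuber formula [7] states that, for $\rho,\sigma\in\mathbb R^N$,
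$$\det(e^{\rho_i\sigma_j})=\frac{V(\rho)V(\sigma)}{1!\,2!\cdots(N-1)!}\,\mathcal I(\sigma),\qquad \mathcal I(\sigma):=\int_{U(N)}\exp\Big(\sum_{i,j}\rho_i\sigma_j|W_{ij}|^2\Big)dW,$$
where $dW$ is the Haar probability measure. Let $\sigma$ list $E_N$, and obtain $\sigma'$ by replacing the entry $l$ with $0$. Cramer's rule gives
$$c_l^0=\frac{V(\sigma')}{V(\sigma)},\qquad c_l=c_l^0\,\frac{\mathcal I(\sigma')}{\mathcal I(\sigma)}.$$
Since all $\rho_i\ge0$, we have $0<\mathcal I(\sigma')\le\mathcal I(\sigma)$. ∎

Now let $A\le0$ be self-adjoint. Let $K,\Lambda\ge2$ be integers to be fixed, and put $t_k=\Lambda^k$. Choose $u_k$ with $|z_k(t_k)|=d_k:=d(t_k)$. Define
$$\nu_k:=\frac1K\sum_{q=K}^{2K-1}\ \sum_{l\in E_N}c_l^{k,q}\,\delta_{lqt_k}=:\sum_m\nu_{k,m}\,\delta_{mt_k},$$
with the following coefficients.

- For Theorem 1.1, take $N=n+2$. Let $c^{k,q}$ be given by Lemma 3.1(ii) for a set of exponents containing $0$ and the eigenvalues of $-qt_kA$. Then $\nu_k$ is reproducing.
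- For Theorem 1.2, take $N=r+2$ and $c^{k,q}=c^0$.

In both cases $\nu_k$ is supported in $[Kt_k,h_k]$, where $h_k:=2KN^2t_k$, and
$$\sum_m\nu_{k,m}=1,\qquad\sum_m|\nu_{k,m}|\le C,\qquad\sum_m m|\nu_{k,m}|\le CK,\qquad|\nu_{k,m}|\le\frac Cm. \tag{3.1}$$
The third relation uses $\sum_{l\in E_N}1/l\le C$. For the fourth, the pairs $(q,l)$ with $ql=m$ have distinct values $l>m/(2K)$, so $|\nu_{k,m}|\le CK^{-1}\sum_{l>m/(2K)}l^{-2}$.

**Lemma 3.2.** *There are absolute choices of $K$ and $\Lambda$ such that the control (2.2) belongs to $\mathcal U_{ad}$ and, for $i\le j$ and $s=t_{j+1}$,*
$$\Big|z_j(s)+\sum_{i<k\le j}e_k(s)\Big|\le d_i. \tag{3.2}$$

*Proof.* *Step 1. We prove admissibility.*

At almost every time $\sigma$, only $m=\lfloor\sigma/t_k\rfloor$ contributes to $\nu_k*w_k(\sigma)$. By (3.1) this term has norm at most $Ct_k/\sigma$, and it vanishes unless $Kt_k\le\sigma$. Hence $|u(\sigma)|\le C/K$, uniformly in $\Lambda\ge2$. Fix $K$ so that this is at most $1$.

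*Step 2. Put $b:=z_j(s)$ and $D:=d_i^2-|b|^2\ge0$. We prove that, for $i<k\le j$,*
$$|y_k(t_k)|\le\sqrt D,\qquad|(I-e^{sA})b|\le2\sqrt D,\qquad|\langle b,y_k(s)\rangle|\le3D. \tag{3.3}$$

Apply (2.1) at time $t_k$ with $y=z_{k-1}(t_k)$. It gives $|y_k(t_k)|^2\le d_{k-1}^2-d_k^2\le D$.

Let $\zeta:=z_j(t_j)$ and $Y:=e^{(s-t_j)A}$, so that $b=Y\zeta$ and $0\le Y\le I$. Since $(I-Y)^2\le I-Y^2$,
$$|(I-Y)\zeta|^2\le d_j^2-|b|^2\le D,\qquad\text{and hence}\qquad|(I-Y^2)\zeta|\le2\sqrt D.$$
Because $s\le2(s-t_j)$, we have $0\le I-e^{sA}\le I-Y^2$. These operators are functions of $A$, so the second bound in (3.3) follows from the spectral theorem.

For $i\le k\le j$, (2.1) at time $t_j$ gives $0\le\langle\zeta,z_k(t_j)-\zeta\rangle\le D/2$. Thus $|\langle\zeta,y_k(t_j)\rangle|\le D/2$ for $i<k\le j$. The third bound follows from
$$\langle b,y_k(s)\rangle=\langle\zeta,y_k(t_j)\rangle-\langle(I-Y^2)\zeta,y_k(t_j)\rangle.$$

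*Step 3. We prove (3.2).*

Fix $i<k\le j$, and put $X:=e^{t_kA}$ and $p:=s/t_k=\Lambda^{j+1-k}$. Then $y_k(s-mt_k)$ equals $X^{p-1-m}y_k(t_k)$ for $m<p$ and vanishes for $m\ge p$. Since $\sum_m\nu_{k,m}=1$,
$$e_k(s)=\psi(X)y_k(t_k)-\alpha\,y_k(s),$$
where
$$\psi(\xi):=\sum_{m<p}\nu_{k,m}(\xi^{p-1-m}-\xi^{p-1}),\qquad\alpha:=\sum_{m\ge p}\nu_{k,m}.$$
For $0\le\xi\le1$, the weighted arithmetic–geometric mean inequality gives
$$0\le\xi^{p-1-m}-\xi^{p-1}\le\frac m{p-1}(1-\xi^{p-1}).$$
By (3.1), therefore, $|\psi(\xi)|\le CKp^{-1}(1-\xi^p)$ and $|\alpha|\le CK/p$. As $X^p=e^{sA}$, (3.3) yields
$$|e_k(s)|\le\frac{CK}p\sqrt D,\qquad|\langle b,e_k(s)\rangle|\le\frac{CK}pD.$$
Summing over $k$, we obtain
$$\Big|b+\sum_{i<k\le j}e_k(s)\Big|^2\le|b|^2+C\Big(\frac K\Lambda+\frac{K^2}{\Lambda^2}\Big)D.$$
For a large absolute $\Lambda$, the right side is at most $|b|^2+D=d_i^2$. ∎

*Proof of Theorems 1.1 and 1.2.* Let $u$ be the control of Lemma 3.2. Given $\varepsilon<|x|$ with $T_\varepsilon^*(x)<\infty$, choose $i$ with $t_{i-1}\le T_\varepsilon^*(x)<t_i$. Then $d_i\le\varepsilon$. Let $C_1\ge4$ be an absolute constant to be fixed, and let $j\ge i$ be the least index with $s:=t_{j+1}\ge C_1h_i$. Then
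$$s\le\Lambda C_1h_i\le CN^2T_\varepsilon^*(x).$$

In Theorem 1.1, Lemma 2.2 gives $e_k(s)=0$ for $k\le i$. Hence $|z(s;x,u)|\le\varepsilon$ by (2.3) and (3.2).

In Theorem 1.2, let $k\le i$. By (2.1), $|y_k(t_k)|\le|x|$. For $\sigma\ge3s/4$ we have $\sigma-t_k\ge s/2$, so the spectral theorem gives
$$|y_k^{(N)}(\sigma)|=|A^Ne^{(\sigma-t_k)A}y_k(t_k)|\le N!\,(2/s)^N|x|.$$
Integration against $\nu_k$ evaluates polynomials of degree less than $N$ at $0$. Taylor's formula at $s$ therefore gives $|e_k(s)|\le C(2h_k/s)^N|x|$. For $C_1$ large,
$$\sum_{k\le i}|e_k(s)|\le C(2/C_1)^N|x|\le2^{-r}|x|.$$
By (2.3) and (3.2), $|z(s;x,u)|\le\varepsilon+2^{-r}|x|$. ∎

## 4. A multiscale kernel lemma and proof of Theorem 1.3

Lemma 3.1 relies on real exponents. For complex spectrum we construct continuous kernels instead. The key estimate is (4.2), which bounds the amplitude used by all time scales together. We write $\hat\mu(p)=\int_0^\infty e^{-p\sigma}\mu(\sigma)\,d\sigma$.

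**Lemma 4.1.** *Suppose that the eigenvalues of $A\in\mathbb R^{n\times n}$ have nonpositive real parts, and let $0<\delta<1$. There are $\Gamma\in[1,Cn^2/\delta]$ and reproducing functions $\mu_t$, $t>0$, supported in $[0,\Gamma t]$, such that*
$$t\|\mu_t\|_{L^\infty}\le\delta,\qquad t\|\mu_t\|_{L^2}^2\le\delta,\qquad\sup_{\operatorname{Re}p\ge0}|\hat\mu_t(p)|\le C, \tag{4.1}$$
*and, for all $t_0,S>0$,*
$$\sum_{t\in t_02^{\mathbb Z}}t\sup_{[S/4,S]}|\mu_t|\le\delta. \tag{4.2}$$

*Proof.* *Step 1. We construct an elementary factor.*

Let $\phi$ be a real smooth function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
$$\psi(\sigma):=e^{-\sigma}\phi(\sigma/L),\qquad q:=1+\widehat{\psi'}.$$
Then $q$ is entire and $q(0)=0$. The difference $q(p)-p/(p+1)$ is the transform of $\psi'+e^{-\sigma}$. This function vanishes on $[0,L/2]$, and each of its derivatives is $O(e^{-\sigma})$, uniformly in $L\ge1$. Integrating by parts and fixing a large absolute $L$, we obtain
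$$\Big|q(p)-\frac p{p+1}\Big|+\Big|q'(p)-\frac1{(p+1)^2}\Big|\le\frac1{4|p+1|^3},\qquad\operatorname{Re}p\ge0. \tag{4.3}$$
On this half-plane $|p/(p+1)|\le1-\frac12|p+1|^{-2}$, so $|q|\le1$ there.

*Step 2. We construct the kernels.*

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with multiplicity. For $a>0$, set
$$P_a(p):=\prod_{j=1}^nq\Big(\frac{p-\lambda_j}a\Big).$$
The $j$th factor is the transform of $\delta_0+ae^{\lambda_j\sigma}\psi'(a\sigma)\,d\sigma$. Hence $P_a=1-\hat m_a$, where $m_a$ is real, continuous on $[0,\infty)$ and supported in $[0,nL/a]$, with $m_a(0)=na$. The characteristic polynomial of $A$ divides $P_a$. Thus $P_a(A)=0$, which says that $m_a$ is reproducing.

Since $|P_a|\le1$ for $\operatorname{Re}p\ge0$, we have $|\hat m_a|\le2$ there, and
$$|\hat m_a(i\omega)|^2\le2\operatorname{Re}\hat m_a(i\omega).$$
The right side is the Fourier transform of $m_a(|\sigma|)$. Fourier inversion and Plancherel's theorem give $\|m_a\|_{L^\infty}\le na$ and $\|m_a\|_{L^2}^2\le na$.

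As in Littlewood–Paley theory, we now average with a vanishing moment. The function $\chi(b):=28-18b$ satisfies $\int_1^2\chi\,db=1$ and $\int_1^2b\chi\,db=0$. Put
$$M_a:=\int_1^2\chi(b)\,m_{ab}\,db.$$
This function is reproducing, is supported in $[0,nL/a]$, and obeys the same bounds as $m_a$ up to absolute factors.

*Step 3. We prove that, for all $a_0,S>0$,*
$$\sum_{a\in a_02^{\mathbb Z}}\frac1{na}\sup_{[S/4,S]}|M_a|\le C. \tag{4.4}$$

The transform of $\sigma m_a(\sigma)$ is $P_a'$. Inversion on the line $p=1/S+i\omega$ gives
$$\sup_{[S/4,S]}|M_a|\le\frac CS\int_{\mathbb R}\Big|\int_1^2\chi(b)P_{ab}'(p)\,db\Big|\,d\omega. \tag{4.5}$$
By (4.3), $|P_a'(p)|\le C\sum_ja|p-\lambda_j+a|^{-2}$, and this has integral at most $Cn$. Each term of (4.4) is thus at most $C/(aS)$. This handles the terms with $aS>c_0$, for any fixed absolute $c_0>0$.

For the remaining terms, put
$$\eta_j:=\frac1{p-\lambda_j},\qquad F:=\sum_j\eta_j,\qquad G:=\sum_j\eta_j^2,\qquad Q:=\sum_j|\eta_j|^2.$$
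Because $\operatorname{Re}(p-\lambda_j)\ge1/S$,
$$|\eta_j|\le S,\qquad|G|\le Q\le S\operatorname{Re}F,\qquad\int_{\mathbb R}Q\,d\omega\le\pi nS.$$
For large $|v|$ with $\operatorname{Re}v\ge0$, (4.3) gives $\log q(v)=-v^{-1}+O(|v|^{-2})$ and $q'(v)/q(v)=v^{-2}+O(|v|^{-3})$. Hence, if $aS\le2c_0$ and $c_0$ is small,
$$P_a=e^{-aF+E},\qquad|E|\le CaS\cdot a\operatorname{Re}F\le\tfrac12a\operatorname{Re}F,\qquad\frac{P_a'}{P_a}=aG+O(a^2SQ).$$
It follows that $|P_a-e^{-aF}|\le|E|e^{-a\operatorname{Re}F/2}\le CaS$, and so $P_a'=aGe^{-aF}+O(a^2SQ)$. For $aS\le c_0$, averaging gives
$$\int_1^2\chi(b)P_{ab}'\,db=aG\,g(aF)+O(a^2SQ),\qquad g(v):=\int_1^2b\chi(b)e^{-bv}\,db.$$
Since $g(0)=0$, and by one integration by parts, $|g(v)|\le C\min\{|v|,|v|^{-1}\}$ for $\operatorname{Re}v\ge0$. At each fixed $p$, therefore,
$$\sum_{a\in a_02^{\mathbb Z},\ aS\le c_0}\big(|g(aF)|+aS\big)\le C.$$
By (4.5), these terms contribute at most $C(nS)^{-1}\int Q\,d\omega\le C$ to (4.4).

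Finally, take $\mu_t:=M_a$ with $a=c\delta/(nt)$ and $c$ small. This gives (4.1) and (4.2). ∎

*Proof of Theorem 1.3(i).* *Step 1. We choose the reference controls.*

Take $t_0>0$ with $d(t_0)>|x|/2$, and put $t_k=2^kt_0$. For $k\ge0$, let $\varepsilon_k$ be the least element of $\{0\}\cup\{2^{-l}|x|:l=0,1,\dots\}$ that is at least $d(t_k)$. Set $u_k=0$ and $\nu_k=0$ for $k\le0$. For $k\ge1$, take $u_k=u_{k-1}$ if $\varepsilon_k=\varepsilon_{k-1}$. Otherwise take a control that attains $d(t_k)$ and vanishes after $t_k$.

By (H), $|z_k(\sigma)|\le\varepsilon_k\le2d(t_k)$ for $\sigma\ge t_k$. Put $\tilde y_k:=1_{[t_k,\infty)}y_k$. If $y_k\ne0$, then $\varepsilon_k\le\varepsilon_{k-1}/2$. Hence $\|\tilde y_k\|_{L^\infty}\le4(\varepsilon_{k-1}-\varepsilon_k)$, and
$$\sum_{k>i}\|\tilde y_k\|_{L^\infty}\le4\varepsilon_i,\qquad i\ge0. \tag{4.6}$$

*Step 2. We open gaps in the kernels.*

Let $0<\delta\le10^{-6}$ be an absolute constant, to be fixed in Step 5. Write $\mu_k$ for $\mu_{t_k}$. We shall select stopping times $s_j\in J_j:=[\frac32t_j,2t_j]$ for $j\ge1$. Estimate (4.6) says nothing about $y_k$ before $t_k$, so the $k$th kernel must vanish on $[s_j-t_k,s_j]$. For $k\ge1$, put
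$$G_k:=[0,2t_k]\cup\bigcup_{j>k}[s_j-t_k,s_j].$$
The $j$th interval of the union lies in $[t_j,t_{j+1}]$. Let $f_k$ be the unique locally bounded solution of the Volterra equation
$$f_k=\mu_k+\mu_k*(1_{G_k}f_k), \tag{4.7}$$
and define $\pi_k:=1_{G_k}f_k$ and $\nu_k:=f_k-\pi_k$. Then $\nu_k=0$ on $G_k$. By (4.1), $\int_0^{2t_k}|f_k|\le2\delta+2\delta\int_0^{2t_k}|f_k|$, so
$$\int_0^{2t_k}|\pi_k|\le4\delta. \tag{4.8}$$

*Step 3. Let $\ell$ be the least integer with $2^\ell\ge10\Gamma$. We choose the $s_j$ so that*
$$\int_{t_j}^{t_{j+1}}|\pi_k|\le132\sqrt\delta\,2^{-(j-k)/4},\qquad1\le k<j, \tag{4.9}$$
*and, with $i=\max\{0,j-\ell\}$,*
$$\sum_{i<k<j}|\nu_k*y_k(s_j)|\le C\varepsilon_i. \tag{4.10}$$

Suppose that $s_1,\dots,s_{j-1}$ have been chosen. For $1\le k<j$, they determine
$$\pi_k^j:=1_{[0,t_j]}\pi_k,\qquad f_k^j:=\mu_k+\mu_k*\pi_k^j,\qquad\nu_k^j:=f_k^j-\pi_k^j.$$
By (4.8) and the earlier cases of (4.9), $\|\pi_k^j\|_{L^1}\le1$. Hence $\|f_k^j\|_{L^2}\le2(\delta/t_k)^{1/2}$, and $|\hat\nu_k^j|\le C$ on the right half-plane. For $s\in J_j$, consider
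$$\Phi(s):=\sum_{1\le k<j}2^{(j-k)/4}\int_{s-t_k}^s|f_k^j|,\qquad\Psi(s):=\sum_{i<k<j}|\nu_k^j*\tilde y_k(s)|.$$
The mean over $J_j$ of $\int_{s-t_k}^s|f_k^j|$ is at most
$$\frac{2t_k}{t_j}\int_{t_j}^{2t_j}|f_k^j|\le4\sqrt\delta\,2^{-(j-k)/2}.$$
So the mean of $\Phi$ is at most $22\sqrt\delta$. Plancherel's theorem gives
$$\|e^{-s/t_j}(\nu_k^j*\tilde y_k)\|_{L^2}\le C\|e^{-s/t_j}\tilde y_k\|_{L^2}\le C\sqrt{t_j}\,\|\tilde y_k\|_{L^\infty}.$$
By (4.6), the mean of $\Psi$ is at most $C\varepsilon_i$. Markov's inequality now provides $s_j\in J_j$ at which both functions are at most three times their means.

On $I:=[s_j-t_k,s_j]$ we have $f_k=f_k^j+\mu_k*(1_If_k)$. Thus $\int_I|f_k|\le\int_I|f_k^j|+\delta\int_I|f_k|$, which proves (4.9). Moreover, $\nu_k=\nu_k^j$ on $[0,s_j-t_k)$ and $\nu_k=0$ on $I$. Hence $\nu_k*y_k(s_j)=\nu_k^j*\tilde y_k(s_j)$, which proves (4.10).

*Step 4. We prove that $\nu_k$ is reproducing and supported in $[0,9\Gamma t_k]$ for $k\ge1$.*

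Choose $j$ with $2\Gamma t_k\le t_j<4\Gamma t_k$. The function $f_k^{j+1}$ vanishes beyond $2t_j+\Gamma t_k\le3t_j-t_k$. It therefore vanishes almost everywhere on the intervals of $G_k$ with index larger than $j$. So it solves (4.7) and equals $f_k$, which gives the support. Also,
$$\hat\nu_k=\hat\mu_k+(\hat\mu_k-1)\hat\pi_k.$$
Evaluating these entire functions at $A$ gives $\hat\nu_k(A)=I$. Since $\|\pi_k\|_{L^1}\le1$, we have $|\nu_k|\le2\delta/t_k$. The variations of the $\nu_k$ are thus uniformly bounded, and Lemma 2.2 applies.

*Step 5. We prove that the control (2.2) is admissible.*

Fix $S>0$. The term $\nu_k*w_k(S)$ vanishes unless $2t_k<S$. In that case its norm is at most $2t_k\sup_{[S/2,S]}|f_k|$. By (4.8) and (4.9), $\int_{S/4}^\infty|\pi_k|\le C(t_k/S)^{1/4}$. Splitting $\pi_k$ at $S/4$ in (4.7), we obtain
$$t_k\sup_{[S/2,S]}|f_k|\le2t_k\sup_{[S/4,S]}|\mu_k|+C\delta\,(t_k/S)^{1/4}.$$
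By (4.2), $|u(S)|\le C\delta$, with $C$ independent of $\delta$. Fix $\delta$ so that $C\delta\le1$. Then $2^\ell\le Cn^2$.

*Step 6. We estimate the entrance times.*

For $\varepsilon>|x|/2$ we have $\tau_{2\varepsilon}(x,u)=0$. Let $\varepsilon\le|x|/2$ and $T_\varepsilon^*(x)<\infty$. Choose $i\ge1$ with $t_{i-1}\le T_\varepsilon^*(x)<t_i$, and put $j=i+\ell$. By Step 4 and Lemma 2.2, $e_k(s_j)=0$ for $k\le i$. Also $\nu_j=0$ on $[0,s_j]$. Hence (2.3) becomes
$$z(s_j;x,u)=z_i(s_j)+\sum_{i<k<j}\nu_k*y_k(s_j).$$
By (4.10), this has norm at most $C\varepsilon_i\le2C\varepsilon$. Finally, $s_j\le2^{\ell+2}T_\varepsilon^*(x)\le Cn^2T_\varepsilon^*(x)$. ∎

*Proof of Theorem 1.3(ii).* Apply Lemma 4.1 with $\delta=1/4$. Put $\Lambda=\Gamma+3\le Cn^2$ and $t_k=\Lambda^k$ for $k\in\mathbb Z$, and let $u_k$ attain $d(t_k)$. Define $\nu_k$ as in Step 2, but with $G_k=[0,2t_k]$.

By (4.7) and (4.8), $\nu_k$ is supported in $[2t_k,(\Gamma+2)t_k]$ and bounded by $1/(2t_k)$. It is reproducing by the identity in Step 4. The terms $\nu_k*w_k$ thus have norm at most $1$ and are supported in the nonoverlapping intervals $[t_k,t_{k+1}]$. So the control (2.2) is admissible. Lemma 2.2 gives $z(t_{i+1};x,u)=z_i(t_{i+1})$, whose norm is at most $d(t_i)$. If $t_{i-1}\le T_\varepsilon^*(x)<t_i$, then
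$$\tau_\varepsilon(x,u)\le t_{i+1}\le\Lambda^2T_\varepsilon^*(x).$$
This proves (ii). ∎

## 5. A concentration lemma and proof of Theorem 1.4

The following test function shows that control effort lost at the start cannot be recovered for a long time.

**Lemma 5.1.** *Let $H\ge8$, let $\ell\ge2$ be an integer, and put $N=\lfloor\ell\sqrt H\rfloor$. There is a function $f(\sigma)=\sum_{i=0}^Na_i2^{i\sigma/H}$ with $1\le\sum_i|a_i|\le C^{N+1}$ such that*
$$0\le f\le2^\ell\ \text{ on }[0,H],\qquad f\ge1\ \text{ on }[0,\tfrac12],\qquad\int_8^Hf\le8\cdot2^{-\ell}.$$

*Proof.* Let $m=\lceil\sqrt H\rceil$. The Fejér kernel defines a polynomial $P$ of degree $m-1$ by
$$P(\sin^2\varphi)=\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^2.$$
We have $P(0)=1$ and $0\le P(\xi)\le\min\{1,1/(H\xi)\}$ on $[0,1]$. Markov's polynomial inequality, applied to $P-\frac12$, gives $|P'|\le(m-1)^2\le H$ there.

For $0\le\sigma\le H$, the number $\xi=2^{\sigma/H}-1$ lies in $[\sigma/(2H),\sigma/H]$. So $P(\xi)\le2/\sigma$, and $P(\xi)\ge\frac12$ when $\sigma\le\frac12$. The function $f(\sigma):=(2P(2^{\sigma/H}-1))^\ell$ therefore has the three stated properties.

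The polynomial $P(y-1)$ is bounded by $1$ on $[1,2]$. Expanding it in Chebyshev polynomials shows that its coefficients have absolute sum at most $C^m$. This sum is submultiplicative, which gives the upper bound on $\sum_i|a_i|$. The lower bound follows from $f(0)\ge1$. ∎

*Proof of Theorem 1.4.* *Step 1. We choose time scales and reference controls.*

Let $R=2^{\gamma_0-1}$ with an integer $\gamma_0\ge18$. Put $\gamma_k=\lfloor\gamma_{k-1}/4\rfloor$, and let $J$ be the first index with $\gamma_J=0$. Then $J\le C\log\log R$. Define
$$\Theta_0=1,\qquad h_k=2R\Theta_{k-1},\qquad\Theta_k=17h_k,\qquad S_k=2^{-\gamma_k}R\Theta_k.$$
Thus $S_0=\frac12$, $S_k\ge\Theta_k$ for $k\ge1$, and $S_J=R\Theta_J$. Set
$$v_1=1_{(0,8h_1)}-1_{(8h_1,16h_1+1)},\qquad v_k=1_{(\Theta_{k-1},8h_k)}-1_{(8h_k,16h_k-\Theta_{k-1})}\quad(2\le k\le J).$$
These functions have disjoint supports, and $v_k$ vanishes after $\Theta_k$. Moreover, $\int v_1=-1$, and $\int v_k=0$ for $k\ge2$.

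For $1\le k\le J$, apply Lemma 5.1 with $H=S_k/h_k=17R2^{-\gamma_k}$ and $\ell=\ell_k:=\gamma_{k-1}+7$. Write
$$F_k(\sigma):=f(\sigma/h_k)=\sum_{i=0}^{N_k}a_{k,i}2^{i\sigma/S_k},\qquad\alpha_k:=\sum_i|a_{k,i}|.$$
The $\gamma_k$ are distinct nonnegative integers, so
$$n':=\sum_{k=1}^J(N_k+1)\le C\sqrt R\sum_{k=1}^J(4\gamma_k+10)2^{-\gamma_k/2}\le C\sqrt R. \tag{5.1}$$

*Step 2. We define the system and prove that $T_{\varepsilon_k}^*(x)\le\Theta_k$ for $0\le k\le J$.*

Define weights and decreasing tolerances by
$$\varepsilon_0=\frac1{4\theta},\qquad\beta_k=\frac{\varepsilon_{k-1}}{n'2^{N_k}\Theta_k},\qquad\varepsilon_k=\frac{\beta_k}{4\theta\,2^{N_k}\alpha_k}.$$
Put $\beta_{k,0}=1$, and $\beta_{k,i}=\beta_k$ for $i\ge1$. With inputs $u=(u^1,\dots,u^J)$, consider
$$\dot z_{k,i}=-\frac{i\log2}{S_k}z_{k,i}+\beta_{k,i}u^k,\qquad x_{k,i}=-\beta_{k,i}\int_0^\infty2^{i\sigma/S_k}v_k(\sigma)\,d\sigma,$$
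for $1\le k\le J$ and $0\le i\le N_k$. Each block has its own input, distinct eigenvalues and nonzero weights. The system is therefore controllable. Its solution is
$$z_{k,i}(t)=\beta_{k,i}2^{-it/S_k}\int_0^\infty2^{i\sigma/S_k}\big(1_{[0,t]}u^k-v_k\big)\,d\sigma. \tag{5.2}$$
We have $x_{1,0}=1$, $x_{k,0}=0$ for $k\ge2$, and $|x_{k,i}|\le\varepsilon_{k-1}/n'$ for $i\ge1$. In particular, $1\le|x|\le2$.

For $k\ge1$, the admissible control $(v_1,\dots,v_k,0,\dots,0)$ brings the first $k$ blocks to zero at time $\Theta_k$. Each remaining coordinate then has modulus at most $\varepsilon_k/n'$. For $k=0$, the control $(-1,0,\dots,0)$ gives $z_{1,0}(1)=0$, and by (5.2) all other coordinates have modulus at most $\varepsilon_0/n'$ at time $1$. This proves the claim.

*Step 3. We prove that no $u\in\mathcal U_{ad}$ satisfies*
$$s_k:=\tau_{\theta\varepsilon_k}(x,u)\le R\Theta_k\qquad\text{for all }0\le k\le J. \tag{5.3}$$

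Assume (5.3). We show by induction that $s_k>S_k$, which contradicts (5.3) at $k=J$. Since $z_{1,0}(0)=1$ and $|z_{1,0}(s_0)|\le\frac14$, we have $s_0\ge\frac34>S_0$.

Let $k\ge1$ and $s:=s_{k-1}$, so that $S_{k-1}<s\le h_k/2$ and $s\le s_k$. Suppose that $s_k\le S_k$, and put $\bar u:=1_{[0,s_k]}u^k$. By (5.2) at time $s_k$,
$$\Big|\int_0^{S_k}F_k(v_k-\bar u)\Big|\le\frac{\alpha_k2^{N_k}\theta\varepsilon_k}{\beta_k}=\frac14. \tag{5.4}$$
At time $s$ we have $z_{k,0}(s)\le\frac14$. Since $x_{k,0}\ge0$, this gives $\int_0^s\bar u\le\frac14$.

Let $b=0$ if $k=1$, and $b=\Theta_{k-1}$ otherwise. Write the integral in (5.4) as
$$\int_0^s(v_k-\bar u)+\int_0^{S_k}(F_k-1_{[0,s]})(v_k-\bar u).$$
The first term is at least $s-b-\frac14$. We split the second into three parts.

- The interval $(0,b)$ contributes at least $-2^{\ell_k}b$.
- On $(b,8h_k)$ both factors are nonnegative, because $v_k=1$ there and $s\le h_k/2$.
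- The interval $(8h_k,S_k)$ contributes at least $-16h_k2^{-\ell_k}=-S_{k-1}/4\ge-s/4$.

Thus (5.4) implies
$$\tfrac34s\le\tfrac12+(2^{\ell_k}+1)b.$$
For $k=1$ this gives $s_0\le\frac23$, which is false. For $k\ge2$ it gives
$$2^{-\gamma_{k-1}}R\Theta_{k-1}<s\le2^{\gamma_{k-1}+8}\Theta_{k-1}.$$
Then $\gamma_0-1<2\gamma_{k-1}+8\le\gamma_0/2+8$, contrary to $\gamma_0\ge18$. Hence $s_k>S_k$.

*Step 4. We adjust the dimension and bound the tolerances from below.*

We have $\varepsilon_{k-1}/\varepsilon_k=4\theta n'4^{N_k}\alpha_k(34R)^k$. By (5.1) and the bound on $J$,
$$\log\frac{|x|}{\varepsilon_J}\le Cn'+CJ^2\log R+(J+1)\log\theta\le C_2\sqrt R\,\log(2\theta),$$
where $C_2$ is absolute and may be chosen so that also $n'\le C_2\sqrt R$.

Given a large $n$, let $R$ be the largest power of two with $C_2\sqrt R\le n$. Then $R\ge cn^2$ and $\varepsilon_J\ge(2\theta)^{-n}|x|$. Add $n-n'$ scalar integrators, each with its own input and zero initial value. This does not affect Steps 2 and 3. By those steps, every admissible control satisfies $\tau_{\theta\varepsilon_k}(x,u)>R\,T_{\varepsilon_k}^*(x)$ for some $k$. ∎

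## 6. Proofs of the corollaries

*Proof of Corollary 1.5.* The upper bound is Theorem 1.1. The lower bound is Theorem 1.4 with $\theta=1$; for $n<n_0$, use $R\ge1$ and decrease $c$. The sharpness of Theorem 1.3(i) follows by taking $\theta$ equal to its tolerance factor.

For Theorem 1.2, let $r$ be large, and apply Theorem 1.4 with $\theta=2$ and $n=\lfloor r/2\rfloor$. For each $u$, the resulting tolerance satisfies $\varepsilon\ge2^{-r}|x|$. Hence
$$\tau_{\varepsilon+2^{-r}|x|}(x,u)\ge\tau_{2\varepsilon}(x,u)>cr^2\,T_\varepsilon^*(x),$$
as required. ∎

*Proof of Corollary 1.6.* The Dirichlet Laplacian is self-adjoint and nonpositive, and multiplication by $1_\omega$ is bounded. Apply Theorem 1.2 with $r=\lceil2\log_2(1/\eta)\rceil$. If $\varepsilon\ge\eta|x|$, then $2^{-r}|x|\le\eta\varepsilon$. ∎

## 7. Illustrations

Two examples show why a new control and the hypothesis (H) are needed.

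**1. Truncating the point-target optimal control.** Take
$$A=0,\qquad B=\operatorname{diag}(1,\delta^2),\qquad x=(1,\delta)^\top.$$
The control $(-1,0)$ gives $T_\delta^*(x)\le1$. The time-optimal trajectory to the origin is the segment from $x$ to $0$, traversed at constant speed in time $|B^{-1}x|\ge1/\delta$. It enters the ball of radius $\theta\delta$ no earlier than $(1-\theta\delta)/\delta$. For each fixed $\theta$, its loss is therefore unbounded as $\delta\downarrow0$. The control of Theorem 1.1 loses only an absolute factor.

**2. Failure without contractivity.** Fix $R,\theta\ge1$. We construct a controllable system in $\mathbb R^5$ with nilpotent $A$, and a state $x$, for which no admissible control satisfies $\tau_{\theta\varepsilon}(x,u)\le RT_\varepsilon^*(x)$ for all $0\le\varepsilon<|x|$.

Put $\Theta=2R+1$, $v=1_{(0,R)}-1_{(R,\Theta)}$ and $\varepsilon_0=1/(4\theta)$. Start the double integrator
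$$\dot z_1=u^1,\qquad\dot z_2=\delta z_1$$
from the state that $v$ steers to the origin at time $\Theta$. Then $z_1(0)=1$. By the classical one-switch synthesis, $v$ is the unique time-optimal control from this state. Along its trajectory, $z_1\ge1$ on $[0,R]$. Fix $\delta>0$ so small that $u^1=-1$ gives $|z_2(1)|\le\varepsilon_0/2$.

For large $M$, append the equations
$$\dot z_3=M^3z_4,\qquad\dot z_4=M^3z_5,\qquad\dot z_5=M^{-8}u^2.$$
Choose their initial data so that $z_3(t)=M(t-1)(t-\Theta)$ when $u^2=0$. Uniformly over admissible controls and $0\le t\le R\Theta$,
$$z_3=M(t-1)(t-\Theta)+O(M^{-2}),\qquad z_4,z_5=O(M^{-2}).$$
Hence $T_{\varepsilon_0}^*(x)\le1$ and $T_{1/M}^*(x)\le\Theta$ for large $M$.

Suppose that, for arbitrarily large $M$, some control satisfies $\tau_{\theta\varepsilon_0}\le R$ and $\tau_{\theta/M}\le R\Theta$. Pass to a weak-$*$ limit of the inputs $u^1$. The limiting trajectory has $|z_1|\le\frac14$ at some time in $[0,R]$. By the formula for $z_3$, it also has $(z_1,z_2)=0$ at time $1$ or $\Theta$. The second property forces the limiting input to equal $v$ on $(0,\Theta)$, which contradicts the first. So every sufficiently large $M$ gives the required example.
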